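# Welfare Totals Make Adaptation Free in Repeated Bilateral Trade

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret in repeated bilateral trade is the difference of two numbers that a learner with two-bit feedback never sees: the optimal gain and its own realized gain. Cheng, Zhao, Zhao and Li showed that no algorithm attains both the $T^{2/3}$ rate for independent values and the $T^{3/4}$ rate for general bounded densities, and that revealing the first number removes this obstruction. We determine what the second number is worth. Let the learner look up its cumulative realized gain at $k$ times of its choice. For every $k\ge1$ and $\alpha\in[2/3,3/4]$, the least worst-case regret compatible with regret $\widetilde O(T^\alpha)$ under independence is
$$\widetilde\Theta\big(T^{2/3}+\min\{T^{3/4},T/k\}+T^{1-\alpha/3}k^{-1/3}\big).$$
Hence $\widetilde\Theta(T^{1/12})$ totals are necessary and sufficient for best-of-both-worlds learning, although neither minimax exponent changes until $k$ exceeds $T^{1/4}$. Reaching the same pair of rates from fully disclosed valuations takes $\widetilde\Theta(T^{1/3})$ samples.

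## 1 Introduction

In repeated bilateral trade, a platform quotes prices to a stream of sellers and buyers and sees only who accepts. For valuations with bounded density, the minimax regret has order $T^{2/3}$ when the two sides are independent and $T^{3/4}$ in general [2, 3]. Cheng et al. [1] proved that these rates are incompatible: regret $T^{2/3}$ under independence forces regret $T^{7/9}$ on some dependent market. They also proved that the conflict disappears if the learner is told the optimal expected gain $g_\nu^*$.

Realized regret equals $Tg_\nu^*-\sum_tY_t$, where $Y_t$ is the gain in round $t$. The hint of [1] reveals the first term, which concerns an unknown price that the platform may never have posted. The second term concerns trades that actually took place, and an auditor could total it without publishing individual valuations. This suggests a question:

*How often must the learner be shown its own total gain before it can be optimal in both regimes?*

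We call one such total a *report*. We answer the question, up to logarithmic factors, through three results.

- **Reports reduce the cost of adaptation by at most a factor $k$.** With $k\le\sqrt N$ reports, regret $N$ under independence and worst-case regret $R$ must satisfy $kNR^3=\Omega(T^3)$ (Theorem 1).
- **This reduction is attainable.** An audit that tests many prices with each pair of reports recovers $\big(\widetilde O(T^{2/3}),\widetilde O(T^{3/4})\big)$ from $T^{1/12}$ reports (Theorem 2).
- **Reports help adaptation well before they help learning.** The minimax rate on the general class is $\widetilde\Theta(T^{2/3}+\min\{T^{3/4},T/k\})$. Under independence it stays $\widetilde\Theta(T^{2/3})$ even with a report after every round (Theorem 3).

Omitting logarithms, the regimes are as follows.

| Number of reports | Minimax regret, general class | The same, subject to $T^{2/3}$ under independence |
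|---|---|---|
| $k=0$ [1–3] | $T^{3/4}$ | $T^{7/9}$ |
| $1\le k\le T^{1/12}$ | $T^{3/4}$ | $T^{7/9}k^{-1/3}$ |
| $T^{1/12}\le k\le T^{1/4}$ | $T^{3/4}$ | $T^{3/4}$ |
| $T^{1/4}\le k\le T^{1/3}$ | $T/k$ | $T/k$ |
| $k\ge T^{1/3}$ | $T^{2/3}$ | $T^{2/3}$ |

### 1.1 Techniques and challenges

**Limiting what a real number reveals.** A report has infinite precision and may cover one round or most of the horizon. We show that, on our hard instances, it is within total variation $O(\varepsilon)$ of a linear measurement of the instance plus noise of known law. Here $\varepsilon$ is the size of the perturbation, and the error does not grow with the number of low-regret rounds covered. Comparing each report with a Gaussian would be too crude when it covers few rounds.

**Auditing more prices than there are reports.** About $T^{1/4}$ prices need checking, and only $T^{1/12}$ reports are available. We give the prices random signs and compare the totals of the two groups with what independence predicts. The signs prevent deviations from cancelling systematically, and they average out the errors in the prediction. Each price is audited only to a precision proportional to its apparent suboptimality.

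**Separating testing from learning.** Sketches can locate a single spike in a known gain curve, so the usual hard instances are inadequate for our minimax bound. We hide the spike in a weak Gaussian background. The resulting dependence can be detected with few totals, but locating the best price takes many more.

### 1.2 Related work

**Bilateral trade.** The model and the fixed-regime rates are due to Cesa-Bianchi et al. [2, 3]. The closest work is [1], whose frontier is the case without reports. We reuse its plateau law, checkerboard perturbation, product surrogate and temporal decoupling. Our proxy reward follows [2]. Other recent work treats global budget balance [4], semi feedback [5] and corrupted markets [6]. To our knowledge, none considers a budget of welfare totals.

**Limited and aggregated rewards.** Bandits have been studied with a budget of individual reward queries [7], with delayed anonymous sums [8], and with observations averaged over groups of arms [9, 10]. Here the totals supplement free feedback that may be misleading. Placing the region to be explored slightly below the optimum is a device from adaptation lower bounds for bandits [11, 12].

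**Sketching and sensing.** Signed bucket sums come from streaming algorithms [13, 14], and refining only near-optimal cells is standard for Lipschitz bandits [15]. Spikes in Gaussian noise are standard hard instances for adaptive sensing [16, 17].

## 2 Problem Setting

In round $t=1,\dots,T$, valuations $(S_t,B_t)\in[0,1]^2$ are drawn i.i.d. from $\nu$. The learner posts prices $P_t\le Q_t$ and observes $X_t^S=\mathbf 1\{S_t\le P_t\}$ and $X_t^B=\mathbf 1\{B_t\ge Q_t\}$. Its unobserved reward is
$$Y_t=(P_t-S_t+B_t-Q_t)X_t^SX_t^B .$$
After any round $t$ it may request the report $\sum_{s\le t}Y_s$. A *$k$-report algorithm* makes at most $k$ requests, at adaptively chosen times. We take $1\le k\le T$.

**Objective and benchmark.** Let $r_\nu(p,q)$ be the expected reward of $(p,q)$, let $g_\nu(x)=r_\nu(x,x)$, and let $g^*_\nu=\max_x g_\nu(x)$. The regret is
$$R_T(A;\nu)=\mathbb E\sum_{t\le T}\big(g_\nu^*-r_\nu(P_t,Q_t)\big).$$
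Each summand is nonnegative because $r_\nu(p,q)\le g_\nu(q)$. We drop the subscript $\nu$ when convenient.

**Instance classes.** The class $\mathcal H(M)$ contains the laws with density at most $M$, and $\mathcal E_{\rm IV}(M)$ contains its product laws. The learner knows $M$ and $T$. Asymptotic notation hides dependence on $M$ and $\alpha$, but never on $k$.

**Known facts.** Put $F(x)=\mathbb P(S\le x)$, $\overline F(x)=\mathbb P(B\ge x)$, $\Gamma(x)=\int_0^xF$ and $H(x)=\int_x^1\overline F$. Let $\tilde g$ be the gain curve of the product of the marginals, with maximum $\tilde g^*$. Define
$$\Delta=g-\tilde g,\qquad D=\tilde g^*-\tilde g .$$
The following hold on $\mathcal H(M)$ without reports.

- **(F1)** $\tilde g=\overline F\Gamma+FH$, and $g,\tilde g,\Delta$ are $(4M+2)$-Lipschitz [1, Lemmas 8 and 9].
- **(F2)** A same-price algorithm, the *decoupled learner*, posts prices $x_t$ with $\mathbb E\sum_{t\le T}D(x_t)=O(T^{2/3})$ [1, Theorem 11 and Lemma 14].
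- **(F3)** Regret $\widetilde O(T^{3/4})$ is achievable [2]. For $\alpha\in[2/3,3/4]$, one algorithm has regret $\widetilde O(T^\alpha)$ on $\mathcal E_{\rm IV}(M)$ and $\widetilde O(T^{1-\alpha/3})$ on $\mathcal H(M)$ [1, Theorem 2].
- **(F4)** For any $x\in(0,1)$, two rounds yield unbiased $[0,1]$-valued estimates of $g,F,\overline F,\Gamma,H$ at $x$ [1, Lemma 12].

## 3 The Adaptation Lower Bound

We first limit how much reports can help.

**Theorem 1 (Cost of adaptation).** *There is an absolute constant $c>0$ such that, for all $M\ge48$, all $N\ge k^2$ and every $k$-report algorithm $A$,*
$$\sup_{\nu\in\mathcal E_{\rm IV}(M)}R_T(A;\nu)\le N\quad\Longrightarrow\quad\sup_{\nu\in\mathcal H(M)}R_T(A;\nu)\ge c\,T(kN)^{-1/3}.$$

In particular, polylogarithmically many reports leave the exponent $7/9$ unchanged.

*Proof sketch.* On the optimal plateau of [1], the learner could gather data for its reports at no cost. We tilt the plateau, preserving independence, so that the $K\asymp1/\varepsilon$ candidate spike locations are $\Omega(\varepsilon)$-suboptimal. The learner can then visit them only $O(N/\varepsilon)$ times in expectation. A report covering $n$ such visits has mean shift $O(\varepsilon n/K)$ for an average spike, against noise of order at least $\sqrt n$. Over $k$ reports these ratios sum to $O(\sqrt{kN\varepsilon^3})$. Appendix A gives the proof.

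## 4 Attaining the Frontier

The algorithm compares reported gains with the gains predicted by independence. It first posts $n_0$ uniformly random same prices $U_t$ and forms
$$\widehat\Gamma(x)=\frac1{n_0}\sum_t\mathbf 1\{S_t\le U_t\le x\},\qquad \widehat H(x)=\frac1{n_0}\sum_t\mathbf 1\{x<U_t\le B_t\}.$$
Each later round at a same price $x_t$ then has an observable *proxy reward*
$$Z_t=X_t^S\widehat H(x_t)+X_t^B\widehat\Gamma(x_t)\in[0,1],$$
whose mean is close to $\tilde g(x_t)$ under every law. Set $\Lambda=\lceil4M+2\rceil$ and $L=\lceil3\log_2T\rceil$.

> **Algorithm 1: SketchAudit**
>
> **Input:** accuracy $\varepsilon=2^{-J}\in[1/T,1]$ and bucket size $m$.
>
> **Calibration.** Form $\widehat\Gamma,\widehat H$ from $n_0=4mL^2/\varepsilon^2$ rounds and request a report. Divide $[0,1]$ into $\Lambda$ equal cells, all active.
>
> **For** $j=0,\dots,J$, with $\varepsilon_j=2^{-j}$ and $n_j=2mL/\varepsilon_j^2$:
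>
> 1. Group the centers of the active cells into as few buckets of size at most $m$ as possible.
> 2. Test each bucket $L$ times. In a test, draw independent uniform signs $\xi_x$ for its centers. Post each center with sign $+1$ for $n_j$ rounds, then request one report. Do the same for sign $-1$. From the reports compute
> $$\Xi=\frac1{n_j}\sum_{t\text{ in the test}}\xi_{x_t}(Y_t-Z_t).$$
> If $|\Xi|>2\varepsilon_j$, **reject** and run the fallback of Lemma 8 for all remaining rounds.
> 3. Let $\hat z(x)$ be the average proxy reward of center $x$ at this level. Discard the cells with $\hat z(x)<\max\hat z-16\varepsilon_j$. Split every other active cell in half.
>
> **Accept** and run the decoupled learner for all remaining rounds.

**Theorem 2 (Achievability).** *Fix $M$ and $\alpha\in[2/3,3/4]$. For every $k$, some $k$-report algorithm has regret $\widetilde O(T^\alpha)$ on $\mathcal E_{\rm IV}(M)$ and regret $\widetilde O(\mathcal R_\alpha(T,k))$ on $\mathcal H(M)$, where*
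$$\mathcal R_\alpha(T,k)=T^{2/3}+\min\{T^{3/4},T/k\}+T^{1-\alpha/3}k^{-1/3}.$$

*Proof sketch.* Passing level $j$ certifies $|\Delta|\le D/2+5\varepsilon_j$ at every price. The next level therefore loses only $O(\varepsilon_j)$ per round, whether or not values are independent. The audit costs $\widetilde O(m/\varepsilon^2)$ regret and $\widetilde O(1+1/(m\varepsilon))$ reports. After acceptance, true regret is at most $3/2$ times surrogate regret plus $O(\varepsilon T)$. Take $\varepsilon\approx(kT^\alpha)^{-1/3}$ and $m\approx1/(k\varepsilon)$. Appendix B gives the proof.

## 5 Minimax Rates with Reports

The first two terms of $\mathcal R_\alpha$ are unavoidable even when the regime is known.

**Theorem 3 (Fixed-regime lower bounds).** *There is an absolute constant $c>0$ such that, for $M\ge48$, all sufficiently large $T$ and every $k$-report algorithm $A$:*

*(i)* $\displaystyle\sup_{\nu\in\mathcal H(M)}R_T(A;\nu)\ge c\min\{T^{3/4},T/k\}/\log T$;

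*(ii)* $\displaystyle\sup_{\nu\in\mathcal E_{\rm IV}(M)}R_T(A;\nu)\ge c\,T^{2/3}/(\log T)^{1/3}$, *even if $k=T$.*

*Proof sketch.* For (i), give $K\asymp1/\varepsilon$ checkerboards independent Gaussian amplitudes and raise one of them. We simulate the market using one exact linear measurement of the amplitudes per report and at most one very noisy coordinate measurement per costly round. Finding the raised amplitude requires $\widetilde\Omega(K)$ of the former or $\widetilde\Omega(K/\varepsilon^2)$ of the latter. For (ii), we put the spike in the seller's marginal and bound the information in a single reward. Appendix C gives the proofs.

**Corollary 1 (The frontier).** *Let $M\ge48$ and $\alpha\in[2/3,3/4]$. Among $k$-report algorithms with regret $\widetilde O(T^\alpha)$ on $\mathcal E_{\rm IV}(M)$, the optimal regret on $\mathcal H(M)$ is $\widetilde\Theta(\mathcal R_\alpha(T,k))$.*

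*Proof.* Theorem 2 is the upper bound. Theorem 3 gives the first two terms of the lower bound. The third follows from Theorem 1 if $k\le T^{1/3}$, and is at most $T^{2/3}$ otherwise. □

## 6 Further Discussion

**Totals versus individual records.** Another measurable substitute for $g^*_\nu$ is a set of disclosed valuations. Far more of these are needed.

**Theorem 4 (The frontier with samples).** *Let $M\ge48$, $N\in[T^{2/3},T]$ and $N^{1/3}\le n\le N$. Suppose the learner has no reports but first sees $n$ independent draws from $\nu$. Regret at most $N$ on $\mathcal E_{\rm IV}(M)$ forces regret $\Omega(T(nN)^{-1/4})$ on $\mathcal H(M)$. Conversely, one algorithm has regret $O(N)$ on the first class and $\widetilde O(N+T(nN)^{-1/4})$ on the second.*

The proof is in Appendix D. Taking $N=\widetilde\Theta(T^{2/3})$ shows that the pair $\big(\widetilde O(T^{2/3}),\widetilde O(T^{3/4})\big)$ requires $\widetilde\Theta(T^{1/3})$ samples, compared with $\widetilde\Theta(T^{1/12})$ reports.

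**What a report counts.** The learner knows its own revenue $(Q_t-P_t)X_t^SX_t^B$. Reports of total gross surplus $\sum_t(B_t-S_t)X_t^SX_t^B$ therefore carry the same information as ours.

## 7 Conclusion and Limitations

We have determined the adaptation frontier for every number of welfare reports. Between $T^{1/12}$ and $T^{1/4}$ reports, both minimax exponents are those of the original problem, yet a single algorithm attains them together.

The bounds match only up to logarithmic factors. The algorithm chooses when its reports arrive and treats them as exact. We do not determine the frontier for a fixed reporting calendar or for reports with added noise.

## A Proof of Theorem 1

In all lower-bound proofs, $C$ denotes an absolute constant that may change between lines. The constant $\eta>0$ is small and is chosen last, and $0<\varepsilon\le\eta$. We write $\operatorname{var}(\phi)$ for the total variation of a function $\phi$ on $\mathbb R$.

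### A.1 The hard family

The base law $\nu_0$ is a boundary case of the plateau law in [1]. The seller is uniform on $[0,1/3]$. The buyer is independent, with
$$\overline F_0(b)=\begin{cases}1,&b\le1/6,\\ 1/(36b^2),&1/6\le b\le1/3,\\ \tfrac38(1-b),&b\ge1/3.\end{cases}$$
On $[1/6,1]$ the buyer density $f_B$ is nonincreasing and lies in $[3/8,12]$. On $[1/6,1/3]$ we have $H_0(x)=1/(36x)$. By (F1), on the three intervals above $g_0(x)$ equals, respectively,
$$x-\tfrac32x^2,\qquad \tfrac18,\qquad \tfrac1{16}(1-x)(3x+2).$$
Thus $g_0\le1/8$ everywhere and $g_0\le7/64$ on $[1/2,1]$.

Define
$$\psi=\mathbf 1_{[5/8,3/4)}-\mathbf 1_{[1/2,5/8)},\qquad\beta(q)=\int_q^1\psi,\qquad\gamma(q)=\int_q^1\beta.$$
Then $\beta$ is a tent of height $1/8$ on $[1/2,3/4]$. Also $0\le\gamma\le1/64$, with $\gamma=1/64$ on $[0,1/2]$.

A *profile* is a $\frac98$-Lipschitz function $\Theta:[0,1]\to[-2\varepsilon,2\varepsilon]$ that vanishes at $0$ and is constant on $[1/3,1]$. Let $\nu_\Theta$ have density
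$$f_\Theta(s,b)=f_0(s,b)+\Theta'(s)\psi(b).$$
The perturbation integrates to zero and $f_0=9/8$ on its support, so $\nu_\Theta\in\mathcal H(36)$.

Write $\pi(p,q)=\mathbb P(S\le p,B\ge q)$. Fubini's theorem gives $r(p,q)=\int_0^p\pi(s,q)\,ds+\int_q^1\pi(p,b)\,db$. Therefore
$$\pi_\Theta=\pi_0+\Theta(p)\beta(q),\qquad r_\Theta=r_0+\Theta(p)\gamma(q)+\beta(q)\int_0^p\Theta.\tag{1}$$

Let $K=\lfloor1/(24\varepsilon)\rfloor$. Choose disjoint open intervals $I_1,\dots,I_K\subset(1/6,1/4)$ of length $2\varepsilon$, with midpoints $v_i$, and put $\tau_i(x)=(\varepsilon-|x-v_i|)_+$. Let $T_i$ count the rounds with $P_t\in I_i$.

An action is *costly* if $q>1/2$. It is *regular* if $p>1/6$ and $q<3/4$. At a costly regular action with $p<1/4$, every bit pattern has probability at least $3/128$ under $\nu_0$.

**Lemma 5 (Rewards and feedback).** *For every profile $\Theta$:*

*(i) If $q\le1/2$, then $r_\Theta(p,q)\le1/8+\Theta(p)/64$, with equality for $p=q\in[1/6,1/3]$. Every costly action has regret at least $1/100$.*

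*(ii) Passing to a profile $\Theta+\sum_ia_i\tau_i$ changes the probabilities of the bit patterns $(11,10,01,00)$ by $(1,-1,-1,1)\sum_ia_i\tau_i(p)\beta(q)$. At an irregular action it does not change the joint law of the bits and the reward.*

*(iii) At a regular action $\pi_\Theta\ge1/25$. Given a trade, the reward has mean $r_\Theta/\pi_\Theta$ and a density $\rho_\Theta$ with $\operatorname{var}(\rho_\Theta)\le C$ and $\|\rho_\Theta-\rho_0\|_1\le C\varepsilon$.*

*Proof.* Part (i) follows from (1), from $r_0(p,q)\le g_0(q)$, and from the smallness of $\varepsilon$.

For (ii), each $\tau_i'(s)\psi(b)$ has zero marginals, so the change in $\pi$ determines all four changes. At an irregular action this perturbation also vanishes on the trade region $[0,p]\times[q,1]$.

For (iii), $\pi_\Theta\ge\frac12\cdot\frac3{32}-\varepsilon/4\ge1/25$. With $u=y+q-p$,
$$\pi_\Theta\rho_\Theta(y)=\int_0^pf_\Theta(s,s+u)\mathbf 1\{s+u\ge q\}\,ds .$$
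For each $s$ the integrand has variation at most $C$ in $y$, which bounds $\operatorname{var}(\rho_\Theta)$. For any compactly supported $\phi$ of bounded variation, integration by parts gives
$$\Big|\int_0^p\Theta'(s)\phi(s+u)\,ds\Big|\le2\|\Theta\|_\infty\operatorname{var}(\phi).\tag{2}$$
Taking $\phi=\psi\mathbf 1_{[q,1]}$ yields $|\pi_\Theta\rho_\Theta-\pi_0\rho_0|\le C\varepsilon$ pointwise. Both densities are supported in $[0,1]$ and $|\pi_\Theta-\pi_0|\le\varepsilon$, so the $L^1$ bound follows. □

**Convention.** Whenever we analyze reports under these laws, we reveal $Y_t$ for free after each irregular round. This only helps the learner. A report is then equivalent to the sum of the rewards of the regular trades since the previous report. These rewards can be drawn at the moment of the request, because no earlier observation uses them. Given the history, they are independent with the densities in Lemma 5(iii).

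### A.2 Two comparison lemmas

**Lemma 6 (A total reveals little beyond its mean).** *Let $W$ and $W'$ each be a sum of $n\ge1$ independent $[0,1]$-valued variables, with densities $\rho_j$ and $\rho_j'$ respectively. Suppose these densities have variation at most $V$ and $\|\rho_j-\rho_j'\|_1\le\delta$ for all $j$. Then for every $a\in\mathbb R$,*
$$\operatorname{TV}(W+a,W')\le C_V\Big(\delta+\frac{|\mathbb EW'-\mathbb EW-a|}{\sqrt n}\Big),$$
*where $C_V$ depends only on $V$.*

*Proof.* We use three facts about Fisher information $I$.

- A convolution of three densities of variation at most $V$ has $I\le\frac32V^2$ [18, Proposition 4.1].
- The quantity $1/I$ is superadditive under convolution [19].
- A density has variation at most $\sqrt I$ [18, Proposition 2.2].

Convolution does not increase variation. Grouping factors in threes therefore shows that
$$\text{a convolution of }l\ge1\text{ such densities has variation at most }3V/\sqrt l.\tag{3}$$

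Let $\mu_j$ be the mean of $\rho_j'$ minus the mean of $\rho_j$, so $|\mu_j|\le\min\{\delta,1\}$. The function $\sigma_j=\rho_j'-\rho_j(\cdot-\mu_j)$ is supported in $[-1,2]$ and has $\|\sigma_j\|_1\le(1+V)\delta$. Its integral and first moment vanish. Hence $\sigma_j$ is the second derivative of
$$w_j(y)=\int_{-\infty}^y(y-u)\sigma_j(u)\,du,$$
which is supported in $[-1,2]$ and satisfies $\|w_j\|_1\le9\|\sigma_j\|_1$.

Replace the factors $\rho_j(\cdot-\mu_j)$ by $\rho_j'$ one at a time. For $n\ge3$, split the other $n-1$ factors into two groups of size at least $n/4$, with convolutions $\phi_1,\phi_2$. Moving one derivative onto each group and applying (3), the replacement costs
$$\|\sigma_j*\phi_1*\phi_2\|_1\le\|w_j\|_1\operatorname{var}(\phi_1)\operatorname{var}(\phi_2)\le C_V\delta/n.$$
For $n\le2$ it costs at most $\|\sigma_j\|_1$. In both cases $\operatorname{TV}(W+\sum_j\mu_j,W')\le C_V\delta$. Finally, by (3), translating $W$ by $h$ changes its law by at most $3V|h|/\sqrt n$ in total variation. □

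Write $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. It is bounded by both the total variation distance and the $\chi^2$ divergence. For laws $\mathbb P,\mathbb Q$ of a finite sequence, let $h_j^2$ be this quantity for the conditional laws of term $j$ given the past. Put
$$\delta(\mathbb P,\mathbb Q)=\mathbb E_{\mathbb P}\sum_jh_j^2.$$
In an interaction history, the learner's own decisions contribute zero. The next lemma is a form of Hellinger subadditivity (compare [20]); we include a proof.

**Lemma 7 (Change of measure).** *We have $\operatorname{TV}(\mathbb P,\mathbb Q)\le6\sqrt{\delta(\mathbb P,\mathbb Q)}$. Consequently, if $K\ge4$ and history laws $\mathbb P,\mathbb P_1,\dots,\mathbb P_K$ satisfy $\frac1K\sum_i\delta(\mathbb P,\mathbb P_i)\le1/576$, then $\mathbb E_iT_i\le T/2$ for some $i$.*

*Proof.* Let $\ell_j$ be the density of the absolutely continuous part of the $j$th kernel of $\mathbb Q$ with respect to that of $\mathbb P$. Put $u_j=\sqrt{\ell_j}-1$. Given the past, under $\mathbb P$, the variable $u_j$ has mean $-h_j^2$ and second moment at most $2h_j^2$.

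The probability that some $u_j<-1/2$ is thus at most $8\delta$. Otherwise $\log(1+u_j)\ge u_j-u_j^2$ for every $j$, so
$$1-\prod_j\ell_j\le2\sum_j(u_j^2+h_j^2)-2\sum_j(u_j+h_j^2).$$
The last sum is a martingale with second moment at most $2\delta$. Hence
$$\operatorname{TV}(\mathbb P,\mathbb Q)\le\mathbb E_{\mathbb P}\Big(1-\prod_j\ell_j\Big)_+\le14\delta+2\sqrt{2\delta}.$$
This is at most $6\sqrt\delta$ for $\delta\le1/36$, and the claim is trivial for larger $\delta$.

For the consequence, Jensen's inequality bounds the average total variation by $1/4$. Since $\sum_iT_i\le T$, we get $\frac1K\sum_i\mathbb E_iT_i\le T/K+T/4\le T/2$. □

### A.3 Completion of the proof

Set $\varepsilon=\eta(kN)^{-1/3}$, and define
$$\Theta^\circ(x)=\varepsilon\min\{x,1/3\},\qquad\Theta^i=\Theta^\circ+\tau_i.$$
Let $\mathbb P$ and $\mathbb P_i$ be the corresponding history laws. The density for $\Theta^\circ$ is $\mathbf 1_{[0,1/3]}(s)(3f_B(b)+\varepsilon\psi(b))$. This is a product, so the regret under $\mathbb P$ is at most $N$.

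**Step 1: exploration budget.** Call a round *paid* if it is costly or if $P_t\in\bigcup_iI_i$. By Lemma 5(i), a paid round has regret at least $\varepsilon(\frac13-\frac14)/64$ under $\mathbb P$. Thus
$$\mathbb E[\#\text{costly}]\le100N,\qquad\mathbb E[\#\text{paid}]\le768N/\varepsilon.$$

**Step 2: feedback from a round.** By Lemma 5(ii), the feedback under $\mathbb P$ and $\mathbb P_i$ differs only at costly regular actions with $p\in I_i$. There all four bit probabilities are bounded below by a constant and change by at most $\varepsilon$. Summed over $i$, the squared Hellinger distances for one round are at most $C\varepsilon^2\mathbf 1\{\text{costly}\}$.

**Step 3: reports.** By (1) and Lemma 5(iii), passing from $\Theta^\circ$ to $\Theta^i$ changes the mean reward of a regular trade by at most
$$C\big(\tau_i(p)+\varepsilon^2\mathbf 1\{q>1/2\}\big).$$
The sum of these bounds over $i$ is at most $C\varepsilon\mathbf 1\{\text{paid}\}$.

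Suppose a report covers $n\ge1$ regular trades, of which $n'$ are paid. By Lemma 6, its squared Hellinger distances, summed over $i$, are at most
$$C\big(K\varepsilon+\varepsilon n'/\sqrt n\big)\le C\big(K\varepsilon+\varepsilon\sqrt{n'}\big).$$
A report with $n=0$ contributes nothing. By Cauchy–Schwarz and Jensen, the expected sum of $\sqrt{n'}$ over all reports is at most $\sqrt{768kN/\varepsilon}$.

**Step 4: conclusion.** Using $1/K\le48\varepsilon$ and $k^2\le N$,
$$\frac1K\sum_i\delta(\mathbb P,\mathbb P_i)\le C\big(N\varepsilon^3+k\varepsilon+\sqrt{kN\varepsilon^3}\big)\le C\eta.$$
For small $\eta$, Lemma 7 gives an $i$ with $\mathbb E_iT_i\le T/2$. Now $\Theta^i(v_i)\ge7\varepsilon/6$, while $\Theta^i\le\varepsilon/3$ outside $I_i$. By Lemma 5(i), every round with $P_t\notin I_i$ has regret at least $\varepsilon/100$. The regret under $\nu_{\Theta^i}$ is therefore at least $\varepsilon T/200$. □

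## B Proof of Theorem 2

We may assume that $T$ is large in terms of $M$. Each routine is analyzed as if it ran to completion, since stopping at time $T$ can only lower regret.

### B.1 The fallback

**Lemma 8.** *Some $k$-report algorithm has regret $\widetilde O(\mathcal M_k)$ on $\mathcal H(M)$, where $\mathcal M_k=T^{2/3}+\min\{T^{3/4},T/k\}$.*

*Proof.* For $k\le T^{1/4}$ use (F3). Otherwise run phased elimination for $T$ rounds on $G=\lfloor\min\{k,T^{1/3}\}/L\rfloor$ equally spaced same prices.

In phase $j\ge0$, play each surviving price for a block of $L4^j$ rounds, and request a report after each block. Then discard the prices whose average reward is more than $2\cdot2^{-j}$ below the best. There are at most $L$ phases, so at most $k$ reports.

By Hoeffding's inequality, with probability at least $1-1/T$, every average in every phase $j$ is accurate to $2^{-j}$. The best grid price then survives, and each price played in phase $j$ is within $8\cdot2^{-j}$ of it in value. A phase of length $t_j\le GL4^j$ loses at most $8\sqrt{GLt_j}$ against that price. Including discretization, the regret is $O(L\sqrt{GT}+\Lambda T/G)=\widetilde O(\mathcal M_k)$. □

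### B.2 Concentration

Given the calibration, the proxy reward at $x$ has mean
$$z(x)=F(x)\widehat H(x)+\overline F(x)\widehat\Gamma(x).$$
Put $d=g-z$. Given also the signs of a test, its statistic $\Xi$ has mean $\overline\Xi=\sum_x\xi_xd(x)$, where the sum is over the bucket. We draw the signs for all $L$ tests of a bucket in advance.

**Lemma 9.** *With probability at least $1-1/T$, the following hold throughout the audit.*

*(i) $\|z-\tilde g\|_\infty\le\varepsilon/\sqrt{2mL}$.*

*(ii) At level $j$, every test has $|\Xi-\overline\Xi|\le\varepsilon_j$, and every computed average has $|\hat z(x)-z(x)|\le\varepsilon_j$.*

*(iii) Every bucket has a test with $|\overline\Xi|\ge\max_x|d(x)|$, the maximum being over the bucket.*

*(iv) If $\nu$ is a product law, every test has $|\overline\Xi|\le\varepsilon$.*

*Proof.* (i) On $[0,1]$, $\widehat\Gamma$ is the empirical distribution function of the variable equal to $U_t$ if $S_t\le U_t$ and to $2$ otherwise. Its mean is $\Gamma$. Likewise $\widehat H$ is an empirical tail function with mean $H$. By the Dvoretzky–Kiefer–Wolfowitz inequality, each has uniform error at most $\sqrt{L/(2n_0)}=\varepsilon/\sqrt{8mL}$, except with probability $2e^{-L}$. Now apply (F1).

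(ii) A test sums at most $mn_j$ conditionally independent terms in $[-1,1]$. Hoeffding's inequality bounds its failure probability by $2\exp(-n_j\varepsilon_j^2/(2m))=2e^{-L}$. The same bound holds for each $\hat z(x)$.

(iii) Fix all signs except the one at a maximizer of $|d|$. At least one of its two values gives $|\overline\Xi|\ge\max|d|$. So all $L$ tests miss with probability at most $2^{-L}$.

(iv) Here $d=\tilde g-z$, so (i) gives $\sum_xd(x)^2\le\varepsilon^2/(2L)$ in each bucket. Hoeffding's inequality for the signs bounds the failure probability by $2e^{-L}$.

There are at most $2\Lambda T$ cells and $2\Lambda LT$ tests over all levels. Since $2^{-L}\le T^{-3}$, a union bound finishes the proof. □

### B.3 The relative certificate

**Lemma 10.** *On the event of Lemma 9, a product law is never rejected. For any $\nu\in\mathcal H(M)$, if level $j$ is passed, then*
$$g^*-g(y)\le\tfrac32D(y)+10\varepsilon_j\qquad\text{for all }y\in[0,1].\tag{4}$$
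*Moreover, every point $y$ of a surviving cell has $g^*-g(y)\le43\varepsilon_j$.*

*Proof.* For a product law, (ii) and (iv) give $|\Xi|\le2\varepsilon_j$, so no test rejects.

Suppose level $j$ is passed. By (ii) and (iii), $|d(x)|\le3\varepsilon_j$ at every active center $x$. The cells have width $\varepsilon_j/\Lambda$. By (i), (ii) and (F1), each $y$ in the cell of $x$ satisfies
$$|\Delta(y)|\le5\varepsilon_j,\qquad|\hat z(x)-\tilde g(y)|\le3\varepsilon_j.$$
If the cell is discarded, then $D(y)>10\varepsilon_j\ge2|\Delta(y)|$. In particular, no cell containing a maximizer of $\tilde g$ is ever discarded. Hence $\max\hat z\ge\tilde g^*-3\varepsilon_j$, and every surviving point has $D(y)\le22\varepsilon_j$.

Every point is either active at level $j$ or was discarded earlier. Therefore
$$|\Delta(y)|\le D(y)/2+5\varepsilon_j\qquad\text{for all }y.$$
Since $g=\tilde g^*-D+\Delta$, this gives $g^*\le\tilde g^*+5\varepsilon_j$ and $g(y)\ge\tilde g^*-\frac32D(y)-5\varepsilon_j$. These imply (4). The last claim follows by inserting $D(y)\le22\varepsilon_j$. □

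### B.4 Completion of the proof

Put $N=T^\alpha$. If $\mathcal M_k\le2N$, Lemma 8 already gives both guarantees. If $k<4L^2$, then (F3) gives them, because $k^{1/3}$ is polylogarithmic. So assume $\mathcal M_k>2N$ and $k\ge4L^2$. The first inequality implies $k<T^{1/3}$, and hence $k^2\le N$.

Let $\varepsilon$ be the largest power of two not exceeding $(kN)^{-1/3}$, and let $m=\lceil16\Lambda L/(k\varepsilon)\rceil$. Run Algorithm 1, giving its fallback $\lfloor k/2\rfloor$ reports. The number of reports used by the audit is always at most
$$1+2L\sum_{j=0}^J\lceil\Lambda2^j/m\rceil\le\frac{4\Lambda L}{m\varepsilon}+L^2\le\frac k2.$$

Work on the event of Lemma 9, whose complement contributes at most $1$ to the regret. Level $j$ lasts at most $(\Lambda/\varepsilon_j)Ln_j$ rounds. Each has regret at most $86\varepsilon_j$, by Lemma 10 for $j\ge1$ and trivially for $j=0$. Including calibration, the audit costs
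$$O\Big(\frac{mL^2}{\varepsilon^2}\Big)=O\Big(\frac{L^3}{k\varepsilon^3}+\frac{L^2}{\varepsilon^2}\Big)=O(L^3N),$$
where the last step uses $k^2\le N$.

The valuations after the audit are independent of it. A product law is accepted and has $D=g^*-g$, so by (F2) its remaining regret is $O(T^{2/3})$.

For a general law, acceptance leads to further regret $O(T^{2/3}+\varepsilon T)$, by (4) and (F2). Rejection leads to $\widetilde O(\mathcal M_k)$. Since $N<\mathcal M_k$, the total is $\widetilde O(\mathcal M_k+T(kN)^{-1/3})$, as claimed. □

## C Proof of Theorem 3

### C.1 A Gaussian search problem

Consider an adaptive procedure with two kinds of access to $\vartheta\in\mathbb R^K$. An *exact query* returns $\langle a,\vartheta\rangle$ for a chosen vector $a$. A *noisy query* returns a chosen coordinate of $\vartheta$ plus fresh $\mathcal N(0,\varsigma^2)$ noise.

Let $\mathbb Q_0$ be the law of the transcript when $\vartheta\sim\mathcal N(0,\sigma^2\mathrm{Id})$. Let $\mathbb Q_i$ be its law when $\vartheta\sim\mathcal N(e_i/2,\sigma^2\mathrm{Id})$.

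**Lemma 11.** *With at most $k$ exact queries and at most $n$ noisy queries,*
$$\sum_{i=1}^K\operatorname{KL}(\mathbb Q_0\|\mathbb Q_i)\le\frac k{8\sigma^2}+\frac n{8\varsigma^2}.$$

*Proof.* Given any history, the posterior under prior $0$ is a possibly degenerate Gaussian with covariance $\Sigma\preceq\sigma^2\mathrm{Id}$. Prior $i$ is prior $0$ tilted by $\exp(\vartheta_i/(2\sigma^2))$, and the posteriors are related by the same tilt. So posterior $i$ also has covariance $\Sigma$, and its mean is shifted by $\Sigma e_i/(2\sigma^2)$.

The answer to the next query, in direction $a$, is therefore Gaussian with a common variance $v$ and mean shift $(\Sigma a)_i/(2\sigma^2)$. If $v=0$, then $\Sigma a=0$ and the divergences vanish. Otherwise they sum to
$$\frac{\|\Sigma a\|^2}{8\sigma^4v}.$$
For an exact query, $\|\Sigma a\|^2\le\sigma^2a^\top\Sigma a=\sigma^2v$. For a noisy query, $\|\Sigma a\|^2\le\sigma^4$ and $v\ge\varsigma^2$. The chain rule completes the proof. □

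### C.2 The general class

Set
$$\varepsilon=\frac{\eta\min\{T^{-1/4},1/k\}}{\log T},\qquad\sigma=\frac1{16\sqrt{\log T}},\qquad\varsigma=\frac1{32\varepsilon\sqrt{\log T}}.$$
For $\vartheta\in[-1,1]^K$, let $\nu_\vartheta$ be the law with profile $\sum_j\vartheta_j\tau_j$. Define $\mathcal B_i=\{\vartheta:\|\vartheta-e_i/2\|_\infty\le1/8\}$. Suppose, for a contradiction, that $A$ has regret at most $\varepsilon T/10^4$ throughout $\mathcal H(M)$.

**Step 1: low regret locates the spike.** Let $\vartheta\in\mathcal B_i$. By Lemma 5(i), each round with $P_t\notin I_i$ has regret at least $\varepsilon/256$. Markov's inequality gives
$$\mathbb P(T_i\le T/2)\le0.06,\qquad\mathbb P(\#\text{costly}>\varepsilon T)\le0.01.$$
Halt $A$ if it is about to exceed $\varepsilon T$ costly rounds or $k$ reports. Otherwise output the index $j$ with $T_j>T/2$, if there is one. For every $\vartheta\in\mathcal B_i$, this procedure outputs $i$ with probability at least $0.9$.

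**Step 2: simulating rounds.** At a costly regular action with $p\in I_j$, make a noisy query to $\vartheta_j$. Clip the answer to $[-1/(8\varepsilon),1/(8\varepsilon)]$ and call the result $\zeta$. Draw the bits with their probabilities under $\nu_0$ plus
$$(1,-1,-1,1)\,\zeta\tau_j(p)\beta(q).$$
These are valid probabilities, because the change is at most $1/64<3/128$.

For $|\vartheta_j|\le1$ and a standard Gaussian $Z$,
$$|\mathbb E\zeta-\vartheta_j|\le\varsigma\,\mathbb E\big(|Z|-2\sqrt{\log T}\big)_+\le\varsigma T^{-2}.$$
By Lemma 5(ii), the simulated bits are within total variation $T^{-2}$ of their law under $\nu_\vartheta$. At every other action, draw the feedback from $\nu_0$, which is exact by the same lemma.

**Step 3: simulating reports.** For a regular action define
$$\lambda_\vartheta=\frac{r_\vartheta-r_0}{\pi_0}-\frac{r_0(\pi_\vartheta-\pi_0)}{\pi_0^2}.$$
By (1), this is a known linear function of $\vartheta$, which we extend to all of $\mathbb R^K$. On $[-1,1]^K$ it is $O(\varepsilon)$, and
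$$\frac{r_\vartheta}{\pi_\vartheta}-\frac{r_0}{\pi_0}=\lambda_\vartheta\frac{\pi_0}{\pi_\vartheta}=\lambda_\vartheta+O(\varepsilon^2)\mathbf 1\{q>1/2\}.$$
To simulate a report, draw the rewards of its regular trades from the densities $\rho_0$. Then add $\sum_t\lambda_\vartheta(P_t,Q_t)$, summed over those trades. This takes one exact query. If $n'$ of the trades are costly, Lemma 6 bounds the error in total variation by $C(\varepsilon+\varepsilon^2\sqrt{n'})$.

Along any history, the errors from Steps 2 and 3 sum to at most
$$\frac1T+C\big(k\varepsilon+\varepsilon^2\sqrt{k\varepsilon T}\big)\le\frac1T+C\eta.$$
By Lemma 7, for small $\eta$ and large $T$, the simulated procedure outputs $i$ with probability at least $0.8$ whenever $\vartheta\in\mathcal B_i$.

**Step 4: contradiction.** The simulation is defined for every $\vartheta\in\mathbb R^K$, with $A$ extended arbitrarily to impossible histories. It uses at most $k$ exact queries and $\varepsilon T$ noisy ones. Under prior $i$, the event $\vartheta\notin\mathcal B_i$ has probability at most $2K/T^2=o(1)$. Hence $\mathbb Q_i(\text{output}=i)\ge0.7$ for all $i$.

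On the other hand, Lemma 11 gives
$$\frac1K\sum_i\operatorname{KL}(\mathbb Q_0\|\mathbb Q_i)\le C(k\varepsilon+\varepsilon^4T)\log T\le C\eta.$$
By Pinsker's inequality, the average of $\mathbb Q_i(\text{output}=i)$ is at most $1/K+\sqrt{C\eta}$. This is below $0.7$ for small $\eta$. The contradiction proves (i). □

### C.3 Independent values

Reveal $Y_t$ after every round, and set $\varepsilon=\eta(T\log T)^{-1/3}$. Let $\mu_i\in\mathcal E_{\rm IV}(48)$ be the product law with seller distribution function $F_0+\tau_i$ and the same buyer as $\nu_0$. Then
$$r_{\mu_i}(p,q)=r_0(p,q)+\tau_i(p)H_0(q)+\overline F_0(q)\int_0^p\tau_i.$$
Since $H_0(v_i)\ge1/9$, every action with $p\notin I_i$ has regret at least $\varepsilon/9-\varepsilon^2\ge\varepsilon/10$ under $\mu_i$.

Fix an action, and let $h_i^2$ be the squared Hellinger distance between its feedback laws under $\nu_0$ and $\mu_i$. If $p\le1/6$, then $h_i^2=0$. In general the three outcomes without trade contribute at most $C\tau_i(p)^2$, because $F_0\in[1/2,3/4]$ on $I_i$.

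For the trade outcome, put $\phi=f_B\mathbf 1_{[q,1]}$ and $u=y+q-p$. The reward has subdensities
$$\omega_0(y)=3\int_0^{p\wedge1/3}\phi(s+u)\,ds,\qquad\omega_i(y)=\omega_0(y)+\int_0^p\tau_i'(s)\phi(s+u)\,ds.$$
Applying (2) to $\sum_i\pm\tau_i$, with suitable signs for each $y$, gives $\sum_i|\omega_i(y)-\omega_0(y)|\le C\varepsilon$. Therefore
$$\sum_i\big(\sqrt{\omega_i(y)}-\sqrt{\omega_0(y)}\big)^2\le C\min\{\varepsilon,\varepsilon^2/\omega_0(y)\}.\tag{5}$$
In particular, $\sum_ih_i^2\le C\varepsilon$ at every action.

At a regular action, $\omega_0(y)$ is at least the length of
$$[0,p\wedge1/3]\cap\big([q\vee1/6,1]-u\big).$$
Both intervals have length at least $1/6$. So the support of $\omega_0$ is an interval on which $\omega_0(y)\ge\min\{1/6,\operatorname{dist}(y)\}$, where $\operatorname{dist}(y)$ is the distance to its nearer endpoint. Each $\omega_i$ vanishes outside this interval. Integrating (5) gives $\sum_ih_i^2\le C\varepsilon^2\log(1/\varepsilon)$ at regular actions.

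If $R_T(A;\nu_0)\ge\varepsilon T$, we are done. Otherwise the expected number of rounds with $q\ge3/4$ under $\nu_0$ is at most $100\varepsilon T$. Writing $\mathbb P,\mathbb P_i$ for the history laws under $\nu_0,\mu_i$, we obtain
$$\frac1K\sum_i\delta(\mathbb P,\mathbb P_i)\le C\varepsilon\big(T\varepsilon^2\log T+\varepsilon^2T\big)\le C\eta^3.$$
By Lemma 7, some $\mu_i$ has regret at least $\varepsilon T/20$. This proves (ii). □

## D Proof of Theorem 4

**Lower bound.** Set $\varepsilon=\eta(nN)^{-1/4}$ and $w=\sqrt{n/N}/96$. The assumptions on $n$ give $\varepsilon\le w\le1/96$ for small $\eta$. Use the family of Appendix A.1 with wider tents: take $K=\lfloor1/(24w)\rfloor\ge4$ intervals $I_i$ of length $2w$, and put
$$\tau_i(x)=\varepsilon(1-|x-v_i|/w)_+.$$
These are profiles, and Lemma 5 holds with the same proof.

Let $\mathbb P,\mathbb P_i$ be the history laws under $\nu_0,\nu_{\tau_i}$, including the samples. One sample has $\chi^2$ divergence at most $\varepsilon^2/w$. As in Appendix A.3, the squared Hellinger distances of a round sum over $i$ to at most $C\varepsilon^2\mathbf 1\{\text{costly}\}$. Under $\nu_0$ there are at most $100N$ costly rounds in expectation. Thus
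$$\frac1K\sum_i\delta(\mathbb P,\mathbb P_i)\le\frac{n\varepsilon^2}w+CN\varepsilon^2w\le C\eta^2.$$
By Lemmas 7 and 5(i), some $\nu_{\tau_i}$ has regret at least $\varepsilon T/128$.

**Upper bound.** Divide $[0,1]$ into $G=\lceil\sqrt{N/n}\rceil$ equal cells. At each midpoint, repeat the probe of (F4) $\lceil N/G\rceil$ times, for $O(N)$ rounds in total. By Hoeffding's inequality, with probability $1-O(1/T)$ this estimates $g,F,\overline F,\Gamma,H$ at all midpoints to within $O(\sqrt{GL/N})$.

At a price $x$, these five quantities are the expectations of
$$(B-S)\mathbf 1\{S\le x\le B\},\quad\mathbf 1\{S\le x\},\quad\mathbf 1\{B\ge x\},\quad(x-S)_+,\quad(B-x)_+.$$
For each, the increment between $x$ and the nearest midpoint is bounded by $1$ and has second moment $O(1/G)$, by the density bound. Estimate these increments from the $n$ samples. By Bernstein's inequality, with probability $1-O(1/T)$ the errors are $O(\sqrt{L/(Gn)}+L/n)$ at all multiples of $1/T$.

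Add the increments to the midpoint estimates and clip to $[0,1]$. Since $1/n\le(nN)^{-1/4}$, (F1) turns these into estimates of $g$ and $\tilde g$ on all of $[0,1]$ with a known uniform error bound $\varepsilon'=O(L(nN)^{-1/4})$.

If the two estimates agree everywhere to within $2\varepsilon'$, run the decoupled learner. Otherwise post a maximizer of the estimate of $g$ for all remaining rounds.

On the accuracy event, a product law takes the first branch and has total regret $O(N+T^{2/3})=O(N)$. For a general law, the first branch implies $\|\Delta\|_\infty\le4\varepsilon'$ and adds regret $O(T^{2/3})+8\varepsilon'T$. The second branch adds at most $2\varepsilon'T$. The failure event contributes $O(1)$. □
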